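\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\Rw}{R_{\mathrm{w}}}
\newcommand{\Rb}{R_{\mathrm{b}}}
\newcommand{\Rq}{R_{\mathrm{q}}}
\newcommand{\Cp}{C_{\mathrm{p}}}
\newcommand{\rlz}{\rho_{\mathrm{LZ}}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\begin{document}
\title{Perfect Secrecy Without a Key Against\\ Rate-Limited Finite-State Wiretappers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study keyless communication over a discrete memoryless channel of capacity $C$ under Shannon's secrecy requirement: the wiretapper's observation must have exactly the same distribution for all messages. The wiretap channel is an unknown, time-invariant, stochastic finite-state machine of bounded size, whose output record has rate at most $\Rw$. The record may be processed without restriction. If the encoder has $\Rb$ random bits per channel use, we show that the capacity, in the limit of a large size bound, is
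\[
(C-\Rw)^+\min\{1,\Rb/\Rw\}.
\]
A single code of length $N$ is perfectly secret against all such machines with $o(N/\log N)$ transitions, and this size is optimal up to the logarithmic factor. The converse holds even under weak secrecy. For individual source sequences, the same formula gives converse and achievability bounds in terms of Lempel--Ziv complexity. Finally, we show that this capacity does not increase if the wiretapper is placed behind any memoryless channel with linearly independent rows, however noisy, and that against quantum finite-state wiretappers, one recorded qubit costs exactly as much as two recorded bits.
\end{abstract}

\section{Introduction}

Shannon \cite{Shannon} called a system perfectly secret if the distribution of the intercepted signal does not depend on the message. He showed that when the interceptor sees everything the receiver sees, this requires a key as long as the message. Wyner \cite{Wyner} dispensed with the key by giving the interceptor a noisier channel, but he also weakened the requirement, asking only that the leakage per symbol vanish. His theorem was extended to general broadcast channels \cite{CK}, to imperfectly known wiretap channels \cite{LKPS}, to certain wiretap channels with memory \cite{HMW}, and to encoders with limited randomness \cite{BK,WO}. The criterion was strengthened as far as semantic security \cite{BTV}. All of these results guarantee that the leakage is small, rather than zero.

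The difference matters when the source is an individual sequence and the encoder is a fixed finite-state machine. There is then no source distribution to average over, and whatever leaks in one block can accumulate indefinitely. For encryption with a key, Merhav \cite{M13} imposed perfect secrecy and identified the necessary key rate as the Lempel--Ziv (LZ) compressibility. In his study of the wiretap channel \cite{M21}, which is our starting point, he again names perfect secrecy as the ideal, but sets it aside because some dependence on the source is expected to remain. He bounds the bandwidth expansion and the local randomness under a small positive leakage rate instead. This leaves a basic question. Can the remaining dependence be removed completely, and at what cost in rate and randomness?

Exact results have mostly been available under special structure. Coset codes are perfectly secret against a wiretapper who sees a limited number of symbols \cite{OW}, or of linear combinations over a finite field \cite{SK}. The theory of perfect privacy \cite{CMM,RG} obtains exact independence from the null space of one known channel. In the bounded-storage model, Maurer's cipher \cite{Maurer} uses a short key and is perfect conditionally on an event of high probability. The recent keyless scheme of \cite{BKR} uses quantum codewords and has a small positive security error. Ziv's finite-state eavesdropper, described and extended in \cite{M24}, tests candidate plaintexts in a keyed cipher, which is a different problem from ours.

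It might seem that exact secrecy against a general noisy channel requires exact knowledge of its transition probabilities. A small example shows otherwise. Send one bit over a clean ternary channel by transmitting a random even permutation of $(0,1,2)$ for one value, and a random odd permutation for the other. Suppose that the wiretap channel $V$ is memoryless and has a binary output. The two probabilities of any observation $(z_1,z_2,z_3)$ differ by one third of the determinant of the matrix $[V(z_i|x)]_{i,x}$. Two of its rows coincide, so the difference is zero, whatever $V$ is.

We show that such exact cancellation is possible in great generality, and at the optimal rate. The main channel is any discrete memoryless channel (DMC). The wiretapper is any time-invariant finite-state channel of bounded size whose record has rate at most $\Rw$. Neither its state diagram nor its transition probabilities are known to the legitimate parties. Our main result determines the trade-off between the message rate, $\Rw$, and the local randomness, in the limit of a large size bound. Against this class, perfect secrecy turns out to cost no more than Wyner's weak secrecy. We then derive the consequences for individual sequences, and solve the same problem for wiretappers behind full-rank noise and for wiretappers with a quantum record.

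The direct part matches integer path counts among the bins of a channel code. It is an entropy version of the pigeonhole argument for the Prouhet--Tarry--Escott problem \cite{Wright}. A related idea, partitioning a code by Tverberg's theorem \cite{Tverberg} so that all parts have equal moments, was used for quantum error correction by Knill, Laflamme and Viola \cite{KLV}. The converse rests on a sparsification lemma: $d$ uses of a DMC of capacity $C'$ can be replaced by one channel with about $2^{dC'}$ output letters, which has nearly the same mutual information for \emph{every} input distribution. Unlike channel synthesis at rate $C'$ \cite{Cuff}, this needs no common randomness. The proof borrows the sampling method used to embed subspaces of $L_1$ \cite{Talagrand,LT}.

Section \ref{setting} describes the model. Section \ref{results} states and discusses the main results, and Section \ref{ext} treats noisy and quantum wiretappers. The proofs are in Section \ref{proofs}.

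\section{Notation, Definitions, and Problem Setting}
\label{setting}

\subsection{Notation}

Random variables are written in capital letters and their values in lower case. We write $x^N=(x_1,\ldots,x_N)$, $[r]=\{1,\ldots,r\}$ and $v^+=\max\{v,0\}$. Logarithms are to base 2, except for $\ln$. A channel $V$ is identified with its stochastic matrix, whose rows are indexed by the inputs. Its $d$-fold memoryless extension is $V^d$, and $I(P,V)$ is its mutual information under the input distribution $P$.

The \emph{main channel} $W$ is a DMC with input alphabet $\calX$ of size $\beta$ and capacity $C>0$. Its input and output are $X^N$ and $Y^N$.

Let $c(u^n)$ be the number of phrases in the incremental parsing \cite{ZL} of a string $u^n$ over an alphabet of size $\alpha$. Its LZ complexity is $\rlz(u^n)=c(u^n)\log c(u^n)/n$. At most $(c\alpha)^c$ strings have $c$ phrases, and $c(u^n)=O(n/\log n)$. Hence
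\begin{equation}
\label{lzcount}
|\{u^n:\ \rlz(u^n)\le\rho\}|\le 2^{n\rho+o(n)}.
\end{equation}

\subsection{Definitions and Problem Setting}

A \emph{finite-state wiretapper} has a finite set of states, an initial state, and a finite output alphabet. When it reads the channel input $x$ in state $\sigma$, it records the letter $z$ and moves to state $\sigma'$ with probability $A(z,\sigma'|x,\sigma)$. Its owner knows the code and the machine, keeps the whole record $Z^N$, and has unlimited computing power.

A \emph{transition} is a quadruple $(\sigma,x,z,\sigma')$ of positive probability. A \emph{path} is a sequence of transitions, each starting in the state where the previous one ends. The class $\calF(s,\Rw)$ consists of all wiretappers such that:
\begin{enumerate}
\item[(i)] there are at most $s$ transitions;
\item[(ii)] for every $t$, the paths of length $t$ carry at most $s2^{t\Rw}$ distinct output strings.
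\end{enumerate}
We call $s$ the \emph{size bound} and $\Rw$ the \emph{recording rate}. By (i), the states and the output letters in use may be named by elements of $[s]$.

For example, every finite-state channel with $r$ output letters lies in $\calF(s,\log r)$ for some $s$. A second example is a \emph{chunk wiretapper}, which applies a channel $S$ from $\calX^d$ to $r$ letters independently to successive chunks of $d$ symbols. Its state is a buffer, initially empty, and it records a blank except at the end of each chunk. Its paths of length $t$ carry at most $dr^{1+t/d}$ strings, so it lies in $\calF(s,(\log r)/d)$ for some $s$. Placing a DMC in front of a machine multiplies its size by at most $\beta$ and does not increase its recording rate. In particular, the model covers degraded wiretappers, which read $Y^N$.

An $(N,M,j,\epsilon)$ \emph{code} consists of words $x(a,b)\in\calX^N$, for $a\in[M]$ and $b\in[2^j]$, and a decoder. To send the message $a$, the encoder chooses $b$ by tossing $j$ private fair coins. For every $a$, the error probability is at most $\epsilon$. There is no key, common randomness or feedback. The code is \emph{perfectly secret} against a wiretapper if
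\begin{equation}
\label{perfect}
\Pr\{Z^N=z^N|a\}=\Pr\{Z^N=z^N|a'\}\qquad\mbox{for all }a,\ a',\ z^N.
\end{equation}

A rate $R$ is \emph{achievable} with parameters $(\Rw,\Rb)$ if, for every $s$, every $\epsilon>0$ and all large $N$, there is an $(N,M,j,\epsilon)$ code with $M\ge 2^{NR}$ and $j\le N\Rb$ that is perfectly secret against every member of $\calF(s,\Rw)$. The supremum of these rates is the \emph{perfect-secrecy capacity} $\Cp(\Rw,\Rb)$. Thus the size bound is given first, the code is chosen next, and the wiretapper is chosen last.

For individual sequences we use the model of \cite{M21}. A deterministic sequence $u_1,u_2,\ldots$ over an alphabet of size $\alpha$ is cut into chunks $\tilde u_i$ of length $k$. A \emph{finite-state encoder} and a \emph{finite-state decoder}, with $q_{\rm e}$ and $q_{\rm d}$ states and fixed initial states, operate by
\begin{align*}
\tilde x_i&=e(\tilde u_i,\sigma_i^{\rm e},\tilde b_i), &
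\sigma_{i+1}^{\rm e}&=h(\tilde u_i,\sigma_i^{\rm e}),\\
\tilde v_i&=f(\tilde y_i,\sigma_i^{\rm d}), &
\sigma_{i+1}^{\rm d}&=g(\tilde y_i,\sigma_i^{\rm d}).
\end{align*}
Here $\tilde x_i$ and $\tilde y_i$ have length $m$, the string $\tilde b_i$ consists of $j$ fresh fair bits, and $\tilde v_i$ is the reconstruction of $\tilde u_i$. The bandwidth expansion factor is $\lambda=m/k$. The encoder is \emph{weakly secure} against a wiretapper if
\begin{equation}
\label{weak}
\max_\mu I_\mu(U^n;Z^{\lambda n})=o(n),
\end{equation}
where $\mu$ ranges over all distributions of $U^n$, and $n$ over the multiples of $k$. It is perfectly secret if the left side of (\ref{weak}) is zero for every such $n$.

\section{Results}
\label{results}

For $\Rw>0$ and $\Rb\ge0$, define
\begin{equation}
\Phi(\Rw,\Rb)=(C-\Rw)^+\min\{1,\Rb/\Rw\}.
\end{equation}
Our main result is the following coding theorem.

\begin{theorem}
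\label{main}
For every main channel and all $\Rw,\Rb>0$,
\[
\Cp(\Rw,\Rb)=\Phi(\Rw,\Rb).
\]
More precisely:
\begin{enumerate}
\item[(a)] Let $0<R<\Phi(\Rw,\Rb)$ and $s_N=o(N/\log N)$. For all large $N$ there is an $(N,\lceil2^{NR}\rceil,j,\epsilon_N)$ code, with $j\le N\Rb$ and $\epsilon_N$ exponentially small, that is perfectly secret against every member of $\calF(s_N,\Rw)$. If the code is used for any number of consecutive blocks, with fresh random bits, the distribution of the entire record is the same for all message sequences.
\item[(b)] For every $\delta>0$ there are an integer $s$, one wiretapper in $\calF(s,\Rw)$ and a constant $\kappa$, depending only on $W$, $\Rw$ and $\delta$, such that every $(N,M,j,\epsilon)$ code satisfies
\[
(1-\epsilon)\log M\le N\big[\Phi(\Rw,j/N)+\delta\big]+\kappa\big[I(U;Z^N)+1\big],
\]
where $U$ is a uniformly distributed message.
\end{enumerate}
\end{theorem}

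\noindent{\bf Discussion.}

\medskip\noindent
1. {\em Rate and randomness.} With enough randomness the capacity is $(C-\Rw)^+$. When it is positive, $\Rw$ random bits per channel use are necessary and sufficient to attain it. This is the counterpart of the randomness bound in \cite[Theorem 2]{M21}. By part (b), the whole trade-off is unchanged if (\ref{perfect}) is relaxed to $I(U;Z^N)=o(N)$.

\medskip\noindent
2. {\em The size bound is nearly optimal.} Fix $w^N\in\calX^N$. A machine with a chain of $N$ states and a sink can record a single 1 if its input begins with $w^N$, and only zeros otherwise. It has $\beta(N+1)$ transitions, and its paths of any given length carry at most $N+1$ strings. Perfect secrecy against all these machines makes the distribution of $X^N$ independent of the message. So no communication is possible against $\calF(\beta(N+1),\Rw)$, whereas size $o(N/\log N)$ causes no loss of rate.

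\medskip\noindent
3. {\em What must be known about the wiretapper.} Only $s$ and $\Rw$ are used. Suppose that $\calX$ is a signal constellation and that the wiretapper quantizes each received sample to $r$ levels. At any rate below $C-\log r$, one code gives zero leakage for all gains, all distributions of i.i.d.\ noise, all quantizer thresholds, and all intersymbol interference up to a given length, linear or not.

\medskip\noindent
4. {\em Compressible records.} Condition (ii) enters the proof only as a count of output strings, so (\ref{lzcount}) may be used in its place. For fixed $s$, $R<C-\Rw$ and $\Rb>\Rw$, the proof (with $\tau=1$) then gives the following statement about one block. For every machine with at most $s$ transitions, of any recording rate, (\ref{perfect}) holds at every record with $\rlz(z^N)\le\Rw$.

\medskip\noindent
5. {\em Limitations.} The codes are shown to exist and are not constructed explicitly. Also, $\Phi$ is the limit as the size bound grows. For one fixed $s$, or one particular wiretapper, higher rates may be possible, and we do not determine them.

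\medskip
We turn to individual sequences. Let $\Delta(\epsilon)=h_2(\epsilon)+\epsilon\log(\alpha-1)$, where $h_2$ is the binary entropy function.

\begin{theorem}
\label{indiv}
Let $\Rw,\delta>0$.
\begin{enumerate}
\item[(a)] There are an integer $s$ and a wiretapper in $\calF(s,\Rw)$ with the following property. Suppose that a finite-state encoder is weakly secure against it, and that for some finite-state decoder and some source sequence,
\[
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{V_i\ne u_i\}\le\epsilon\le1-\frac1\alpha.
\]
Then
\[
\limsup_{n\to\infty}\rlz(u^n)\le\lambda\big[\Phi(\Rw,j/m)+\delta\big]+\Delta(\epsilon).
\]
\item[(b)] Fix $s$ and $\lambda_0,\Rb,\epsilon>0$. For all large $k$ there are a single-state encoder and decoder, with $m=\lfloor\lambda_0k\rfloor$ and $j\le m\Rb$, such that the encoder is perfectly secret against all of $\calF(s,\Rw)$, and every chunk with
$\rlz(\tilde u_i)\le\lambda_0\Phi(\Rw,\Rb)-\delta$
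is reproduced with error probability at most $\epsilon$.
\end{enumerate}
\end{theorem}

Thus $\Phi$ takes the role that the secrecy capacity has in \cite[Theorem 1]{M21}, and the leakage term disappears. Since the system has a fixed rate, reliability in part (b) is conditional on the complexity of each chunk, rather than on the long-run complexity in part (a). Secrecy is unconditional: it holds for all source sequences, so even their complexity is hidden.

\section{Noisy and Quantum Wiretappers}
\label{ext}

So far the machine could read the channel input without noise. Suppose now that it reads only the output of a DMC $G$, fed by $X^N$ and known to the code designer. Let $\calF_G(s,\Rw)$ be the class of cascades of $G$ with a machine satisfying (i) and (ii). In Wyner's degraded model, $G$ is the main channel followed by the wiretap channel.

\begin{theorem}
\label{noise}
Suppose that the rows of $G$ are linearly independent. Then the perfect-secrecy capacity defined with $\calF_G$ in place of $\calF$ is still $\Phi(\Rw,\Rb)$. Moreover, Theorem \ref{indiv}(a) holds with a wiretapper in $\calF_G(s,\Rw)$.
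\end{theorem}

The hypothesis holds for every binary-input channel of positive capacity. Under it, the noise on which Wyner's theory is built contributes nothing to the capacity, and only the recording rate counts.

The theorem also shows that some limit on the record is needed. An encoder that is weakly secure against the full output of $G$ is weakly secure against every member of $\calF_G(s,C)$. Taking $\Rw=C$ and $\delta\to0$ gives $\limsup\rlz(u^n)\le\Delta(\epsilon)$. So for such $G$, a fixed encoder of the type in \cite{M21} that conveys more than this must leak at a positive rate. This is consistent with \cite{Wyner,M21}, where the code grows as the permitted leakage rate shrinks.

Next, a \emph{quantum finite-state wiretapper} has a $q$-dimensional quantum memory. On reading a chunk $x\in\calX^d$, it applies a quantum channel $\mathcal{N}_x$ that maps the memory to the memory together with a new $p$-dimensional system. The new systems form the record, whose rate is $(\log p)/d$ qubits per channel use. Perfect secrecy means that the joint state of the record does not depend on the message. Define the capacity as before, using the class of all such machines with $d,p,q\le s$ and rate at most $\Rq$.

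\begin{theorem}
\label{quantum}
For $\Rq,\Rb>0$, the perfect-secrecy capacity against quantum finite-state wiretappers is $\Phi(2\Rq,\Rb)$.
\end{theorem}

With enough randomness this is $(C-2\Rq)^+$. The converse uses one known wiretapper, which acts independently on successive chunks. Its Holevo information is at most $\Rq$ per channel use, so all rates below $C-\Rq$ are achievable against it with vanishing leakage \cite{Devetak}. The factor of two is therefore due to the requirement that the leakage be exactly zero.

\section{Proofs}
\label{proofs}

\subsection{Proof of Theorem \ref{main}(a)}

The first step is to form nearly disjoint bins in which many integer statistics agree exactly.

\begin{lemma}
\label{bins}
Let $\calK$ be a finite set, let $\phi:\calK\to\{0,1,\ldots,F\}^D$, and let $M$ and $B$ be positive integers. There is an array $x(a,b)\in\calK$, $a\in[M]$, $b\in[B]$, such that $\sum_b\phi(x(a,b))$ is the same for every row $a$, and in every row the fraction of entries whose value also occurs in another row is at most
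\begin{equation}
\label{collision}
\frac{2D\ln(BF+1)}{B}+\frac{30MB}{|\calK|}.
\end{equation}
\end{lemma}

\noindent{\em Proof.} In this proof information is measured in nats. Let $X_1,\ldots,X_B$ be independent and uniform on $\calK$, and let $T=\sum_b\phi(X_b)$. By independence and symmetry,
\[
B\,I(X_1;T)\le I(X_1,\ldots,X_B;T)=H(T)\le D\ln(BF+1).
\]
Given $T$, all the $X_b$ have the same marginal distribution, which we write as $v_T(x)/|\calK|$. The function $v\ln v-v+1$ is nonnegative, and it is at least $v$ when $v\ge e^2$. Therefore
\[
\Pr\{v_T(X_1)\ge e^2\}
\le\bE\,\frac1{|\calK|}\sum_x\big[v_T(x)\ln v_T(x)-v_T(x)+1\big]
=I(X_1;T).
\]

Draw $T$, and then draw $2M$ rows independently from the conditional distribution of $(X_1,\ldots,X_B)$ given $T$. In every row the sum of $\phi$ equals $T$. Given $T$ and the value $x$ of one entry, the probability that $x$ occurs in another row is at most $2MBv_T(x)/|\calK|$. Hence each entry is repeated in another row with probability at most
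\[
\frac{D\ln(BF+1)}{B}+\frac{2e^2MB}{|\calK|}.
\]
Fix an outcome in which the overall fraction of repeated entries is at most this number. In at least $M$ rows the fraction is at most twice as large. Keep $M$ of these rows, and note that $4e^2<30$. $\Box$

\medskip
Choose $0<\tau\le1$ and $\gamma>0$ such that
\[
R<\tau(C-\Rw-3\gamma),\qquad \tau(\Rw+\gamma)<\Rb.
\]
This is possible because $R<\Phi(\Rw,\Rb)$. Put $N_0=\lfloor\tau N\rfloor$ and $s=s_N$. By the channel coding theorem \cite{Gallager}, there is a code $\calK\subseteq\calX^{N_0}$ for $W$ with $|\calK|\ge2^{N_0(C-\gamma)}$ and exponentially small maximal error probability.

Call a set $\calT\subseteq[s]\times\calX\times[s]\times[s]$ a \emph{diagram} if, as a set of transitions, it satisfies (i) and (ii). There are at most $(\beta s^3+1)^s$ diagrams. We let $\phi$ have one coordinate for each tuple $(\calT,z,\sigma,\sigma',\nu)$. Here $\calT$ is a diagram, $z$ is an output string carried by one of its paths of length $N_0$, the states $\sigma$ and $\sigma'$ are in $[s]$, and $\nu$ is a function from $\calT$ to $\{0,\ldots,N_0\}$. The coordinate $\phi_{\calT,z,\sigma,\sigma',\nu}(x)$ is the number of paths in $\calT$ from $\sigma$ to $\sigma'$, with input $x$ and output $z$, that use each transition $t$ exactly $\nu(t)$ times. We may take $F=s^N$, and
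\begin{equation}
\label{dim}
D\le(\beta s^3+1)^s\cdot s2^{N_0\Rw}\cdot s^2\cdot(N+1)^s=2^{N_0\Rw+o(N)},
\end{equation}
since $s\log N=o(N)$.

Apply Lemma \ref{bins} with $M=\lceil2^{NR}\rceil$ and $B=2^j$, where $j=\lceil N_0(\Rw+\gamma)\rceil$. For large $N$ we have $j\le N\Rb$, and both terms of (\ref{collision}) are at most $2^{-N_0\gamma+o(N)}$. The encoder sends $x(a,b)$, followed by $N-N_0$ copies of a fixed letter. The decoder decodes $\calK$ and outputs a row that contains the result. For each message, the error probability is at most that of $\calK$ plus (\ref{collision}), which is exponentially small.

To prove secrecy, take any diagram $\calT$ and give its transitions arbitrary complex weights $w(t)$. A wiretapper in $\calF(s,\Rw)$ is the special case in which the weights are its transition probabilities. For letters $x$ and $z$, let $A_{x,z}$ be the $s\times s$ matrix whose $(\sigma,\sigma')$ entry is $w(\sigma,x,z,\sigma')$, or zero if this transition is absent. For an output string $z$ of length $N_0$, define
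\[
\bar A(z|a)=\frac1B\sum_{b=1}^B A_{x_1(a,b),z_1}\cdots A_{x_{N_0}(a,b),z_{N_0}}.
\]
If no path carries $z$, this matrix is zero. Otherwise, expanding the products as sums over paths shows that its $(\sigma,\sigma')$ entry is
\begin{equation}
\label{identity}
\sum_\nu\bigg[\frac1B\sum_{b=1}^B\phi_{\calT,z,\sigma,\sigma',\nu}(x(a,b))\bigg]\prod_{t\in\calT}w(t)^{\nu(t)}.
\end{equation}
By Lemma \ref{bins}, the bracket does not depend on $a$. Hence $\bar A(z|a)$ does not depend on $a$, for any choice of weights. The padding multiplies it by matrices that are also independent of $a$, and we keep the notation $\bar A$ for the result.

Finally, suppose that the messages $a_1,\ldots,a_\ell$ are sent in consecutive blocks with independent random bits. The probability of the record $(z^{(1)},\ldots,z^{(\ell)})$ is the sum of the row of
\[
\bar A(z^{(1)}|a_1)\cdots\bar A(z^{(\ell)}|a_\ell)
\]
indexed by the initial state. This does not depend on the messages. $\Box$

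\subsection{Proof of Theorem \ref{main}(b)}

We would like the wiretapper to see a random fraction of about $\Rw/C$ of the main channel outputs. That channel has capacity about $\Rw$, but writing down its output may take far more than $\Rw$ bits per symbol. The next lemma overcomes this.

\begin{lemma}
\label{sparse}
Let $V$ be a DMC with input alphabet $\calX$ and capacity $C_V<R'$, and let $\eta>0$. For all large $d$ there is a channel $S$ from $\calX^d$ to at most $2^{dR'}$ letters such that
\begin{equation}
\label{close}
|I(P,S^t)-I(P,V^{dt})|\le\eta dt
\end{equation}
for every $t\ge1$ and every distribution $P$ on $\calX^{dt}$.
\end{lemma}

We use two standard inequalities \cite[Lemma 6.3 and Theorem 4.12]{LT}. Let $\zeta_1,\ldots,\zeta_r$ be independent uniform signs. The \emph{symmetrization inequality} states that for i.i.d.\ $Y_i$, independent of the signs, and any bounded class of functions $f$,
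\[
\bE\sup_f\Big|\sum_i[f(Y_i)-\bE f(Y_i)]\Big|\le2\,\bE\sup_f\Big|\sum_i\zeta_if(Y_i)\Big|.
\]
The \emph{contraction inequality} states that if $\psi$ is $\Lambda$-Lipschitz and $\psi(0)=0$, then for any bounded set of vectors $v\in\mathbb{R}^r$,
\[
\bE\sup_v\Big|\sum_i\zeta_i\psi(v_i)\Big|\le2\Lambda\,\bE\sup_v\Big|\sum_i\zeta_iv_i\Big|.
\]

\noindent{\em Proof of Lemma \ref{sparse}.} First let $t=1$. For a function $g\ge0$ on $\calX^d$, write $Pg=\sum_xP(x)g(x)$ and
\[
\Ent_P(g)=P(g\log g)-(Pg)\log(Pg).
\]
This quantity is nonnegative and homogeneous of degree one in $g$. For any channel $S$ on $\calX^d$ we have $I(P,S)=\sum_z\Ent_P(S(z|\cdot))$. Since $g(x)/Pg\le1/P(x)$,
\begin{equation}
\label{small}
\sum_ig_i(x)\le c\ \mbox{ for all }x
\quad\Longrightarrow\quad
\sum_i\Ent_P(g_i)\le cH(P)\le cd\log\beta.
\end{equation}

{\em Step 1: truncation.} Let $Q$ be the capacity-achieving output distribution of $V$. It satisfies $D(V(\cdot|x)\|Q)\le C_V$ for every letter $x$ \cite[Theorem 4.5.1]{Gallager}. Outputs of zero $Q$-probability never occur and are discarded. Choose $\gamma>0$ with $C_V+2\gamma<R'$, and put
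\[
L=2^{d(C_V+\gamma)},\qquad r=\lceil2^{d(C_V+2\gamma)}\rceil.
\]
For $x\in\calX^d$, let $g_y(x)=V^d(y|x)/Q^d(y)$ if this ratio is at most $L$, and let $g_y(x)=0$ otherwise. In the rest of this proof $Y$ has distribution $Q^d$. Then $\bE g_Y(x)$ is the probability, under $V^d(\cdot|x)$, that the ratio is at most $L$. By Chebyshev's inequality,
\[
1-c_d\le\bE g_Y(x)\le1\quad\mbox{for all }x,\qquad c_d=O(1/d).
\]
Append to the output of $V^d$ one bit that tells whether the ratio exceeds $L$. This raises the mutual information by at most 1. The outputs whose ratio does not exceed $L$ contribute $\bE\,\Ent_P(g_Y)$, and (\ref{small}) bounds the contribution of the others. Thus, for all $P$,
\begin{equation}
\label{trunc}
|I(P,V^d)-\bE\,\Ent_P(g_Y)|\le1+c_d\,d\log\beta.
\end{equation}

{\em Step 2: sampling.} Let $Y_1,\ldots,Y_r$ be independent copies of $Y$, and define
\[
\mathcal{R}=\bE\max_x\Big|\frac1r\sum_i\zeta_ig_{Y_i}(x)\Big|.
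\]
We have $0\le g_Y(x)\le L$ and $\bE g_Y(x)^2\le L$. Since $\cosh v\le1+v^2$ for $|v|\le1$, it follows that $\bE\exp\{\omega\zeta_ig_{Y_i}(x)\}\le\exp\{\omega^2L\}$ for $0<\omega\le1/L$. Bounding the exponential of the maximum by a sum of $2\beta^d$ exponentials gives
\[
\mathcal{R}\le\frac{\ln(2\beta^d)+r\omega^2L}{\omega r}.
\]
Take $\omega=[\ln(2\beta^d)/(rL)]^{1/2}$, which is at most $1/L$ for large $d$. Then $\mathcal{R}\le2[L\ln(2\beta^d)/r]^{1/2}$, which is exponentially small in $d$.

Let $\psi(v)=v\log(1+v)$. It vanishes at zero, is Lipschitz on $[0,L]$ with constant $\Lambda=\log(1+L)+\log e=O(d)$, and satisfies
\begin{equation}
\label{psi}
0\le\psi(v)-v\log v\le\log e.
\end{equation}
Consider the two deviations
\[
\xi_1=\max_x\Big|\frac1r\sum_ig_{Y_i}(x)-\bE g_Y(x)\Big|,\qquad
\xi_2=\sup_P\Big|\frac1r\sum_i\psi(Pg_{Y_i})-\bE\psi(Pg_Y)\Big|.
\]
Symmetrization gives $\bE\xi_1\le2\mathcal{R}$. Symmetrization followed by contraction gives
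\[
\bE\xi_2\le4\Lambda\,\bE\sup_P\Big|\frac1r\sum_i\zeta_iPg_{Y_i}\Big|=4\Lambda\mathcal{R}.
\]
The equality holds because the sum is linear in $P$, so the supremum is attained at a point mass. We can therefore fix a sample $y_1,\ldots,y_r$ for which $\xi_1+\xi_2\le\xi$, where $\xi=(2+4\Lambda)\mathcal{R}\to0$.

By (\ref{psi}), $\Ent_P(g)$ is within $\log e$ of $\sum_xP(x)\psi(g(x))-\psi(Pg)$. Use the bound on $\xi_2$ at the point masses for the first term, and at $P$ for the second. This gives, for all $P$,
\begin{equation}
\label{sample}
\Big|\frac1r\sum_i\Ent_P(g_{y_i})-\bE\,\Ent_P(g_Y)\Big|\le2\xi+2\log e.
\end{equation}

{\em Step 3: normalization.} Define
\[
S(i|x)=\frac{g_{y_i}(x)}{(1+\xi)r}\quad(i\in[r]),\qquad
S(0|x)=1-\sum_{i=1}^rS(i|x).
\]
The bound on $\xi_1$ gives $0\le S(0|x)\le c_d+2\xi$. So $S$ is a channel, and it has $r+1\le2^{dR'}$ letters for large $d$. Its mutual information is
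\[
I(P,S)=\frac1{(1+\xi)r}\sum_i\Ent_P(g_{y_i})+\Ent_P(S(0|\cdot)).
\]
The last term is $o(d)$ by (\ref{small}). By (\ref{trunc}), (\ref{sample}) and $I(P,V^d)\le d\log\beta$, the first term is $I(P,V^d)+o(d)$. Both estimates are uniform in $P$, which proves (\ref{close}) for $t=1$.

{\em Step 4: several chunks.} We argue as for the less-noisy ordering \cite{KM}, replacing $V^d$ by $S$ in one chunk at a time. Let $O$ be the outputs of all the other chunks. The total mutual information is $I(X^{dt};O)$ plus the conditional mutual information, given $O$, between the input and the output of the chunk in question. The first term is unaffected by the replacement. The second changes by at most $\eta d$, by the case $t=1$ applied to the conditional distribution of that chunk given each value of $O$. Summing over the $t$ chunks proves (\ref{close}). $\Box$

\begin{lemma}
\label{conv}
For every $\Rw,\delta>0$ there is $\theta\in(0,1)$ such that, for all large $d$, some chunk wiretapper $S$ with chunk length $d$ and at most $2^{d\Rw}$ letters has the following property. If $d$ divides $N$, if $U\to X^N\to(Y^N,Z^N)$ is a Markov chain, and if $H(X^N|U)\le N\Rb$ for some $\Rb\ge0$, then
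\[
I(U;Y^N)\le N\big[\Phi(\Rw,\Rb)+\delta\big]+\frac{I(U;Z^N)}{\theta}.
\]
\end{lemma}

\noindent{\em Proof.} Let $\theta_0=\min\{1,\Rw/C\}$, so that $\Phi(\Rw,\Rb)=(1-\theta_0)\min\{C,\Rb/\theta_0\}$. Choose $0<\theta<\theta_0$ with $C(\theta_0/\theta-1)\le\delta/2$. Let $\tilde Y_i$ equal $Y_i$ with probability $\theta$ and an erasure otherwise, independently for each $i$. The channel $V$ from $X_i$ to $\tilde Y_i$ has capacity $\theta C<\Rw$. Take $S$ from Lemma \ref{sparse}, with $R'=\Rw$ and $\eta=\theta\delta/4$.

We have $I(U;Z^N)=I(X^N;Z^N)-I(X^N;Z^N|U)$, and likewise for $\tilde Y^N$. Applying (\ref{close}) to both terms gives
\begin{equation}
\label{transfer}
I(U;\tilde Y^N)\le I(U;Z^N)+N\theta\delta/2.
\end{equation}
Next, since $H(Y_i|\tilde Y^{i-1})\ge H(Y_i|Y^{i-1})$,
\begin{equation}
\label{erase}
I(X^N;\tilde Y^N)=\theta\sum_{i=1}^N\big[H(Y_i|\tilde Y^{i-1})-H(Y_i|X_i)\big]\ge\theta I(X^N;Y^N).
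\end{equation}
The chain $U\to X^N\to Y^N\to\tilde Y^N$ and (\ref{erase}) yield the two inequalities
\begin{align*}
I(U;Y^N)-I(U;\tilde Y^N)&=I(U;Y^N|\tilde Y^N)\le I(X^N;Y^N|\tilde Y^N)\le(1-\theta)I(X^N;Y^N),\\
\theta I(X^N;Y^N)&\le I(U;\tilde Y^N)+I(X^N;\tilde Y^N|U)\le I(U;\tilde Y^N)+N\Rb.
\end{align*}
Together with $I(X^N;Y^N)\le NC$, they imply
\[
I(U;Y^N)\le N(1-\theta)\min\{C,\Rb/\theta\}+\frac{I(U;\tilde Y^N)}{\theta}.
\]
Finally,
\[
(1-\theta)\min\{C,\Rb/\theta\}\le\Big(\frac{\theta_0}{\theta}-\theta_0\Big)\min\{C,\Rb/\theta_0\}\le\Phi(\Rw,\Rb)+\frac\delta2,
\]
and (\ref{transfer}) completes the proof. $\Box$

\medskip
Fix one wiretapper from Lemma \ref{conv}. Given a code, let $N'=d\lfloor N/d\rfloor$. By Fano's inequality,
\[
(1-\epsilon)\log M\le I(U;Y^N)+1\le I(U;Y^{N'})+d\log\beta+1.
\]
Since $H(X^{N'}|U)\le j$, Lemma \ref{conv} bounds $I(U;Y^{N'})$ by
\[
(C-\Rw)^+\min\{N',j/\Rw\}+N'\delta+I(U;Z^{N'})/\theta.
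\]
Each term can only increase when $N'$ is replaced by $N$. This proves part (b), with $\kappa=\max\{1/\theta,\,1+d\log\beta\}$. The formula for $\Cp$ follows from parts (a) and (b), since $\epsilon$ and $\delta$ are arbitrary. $\Box$

\subsection{Proof of Theorem \ref{indiv}}

For part (b), assume that $\lambda_0\Phi(\Rw,\Rb)\ge\delta$, since otherwise a constant encoder suffices. Use Theorem \ref{main}(a) with length $m$ and rate $\Phi(\Rw,\Rb)-\delta/(2\lambda_0)$. By (\ref{lzcount}), for large $k$ there is a separate message for every chunk that meets the complexity condition. Map all other chunks to the first message. Reliability and secrecy now follow from Theorem \ref{main}(a).

For part (a), fix a wiretapper $S$ from Lemma \ref{conv}. Let $\ell$ be a multiple of $d$, let $K=\ell k$, and let $n$ be a multiple of $K$. As in \cite{M21}, we work with the empirical distribution of the $K$-blocks of $u^n$. Let $e_i$ be the pair of encoder states at the beginning and at the end of block $i$; these are deterministic. Pick $i\in[n/K]$ uniformly. Let $\hat U$ be the source block, let $\hat E=e_i$, and let $\Sigma$ be the decoder state at the beginning of the block. Let $X$, $Y$ and $Z$ be the corresponding $\ell m$ channel inputs, channel outputs and recorded letters.

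We first bound $I(\hat U;Z|\hat E)$. Define a random source whose blocks are independent, block $i$ having the conditional distribution of $\hat U$ given $\hat E=e_i$. Every possible value of block $i$ drives the encoder from the first state of $e_i$ to the second. So the encoder states at the block boundaries are the same as under $u^n$, and the pairs consisting of a source block and its record are independent. The leakage of this source is therefore
\[
\sum_iI(\hat U;Z|\hat E=e_i)=\frac nK\,I(\hat U;Z|\hat E).
\]
By (\ref{weak}), $I(\hat U;Z|\hat E)\to0$ as $n\to\infty$ with $K$ fixed.

The reconstruction of $\hat U$ is a function of $(Y,\Sigma)$. Let $\epsilon_n$ be the average symbol error probability on $u^n$. Fano's inequality and the concavity of $\Delta$ give $H(\hat U|Y,\Sigma)\le K\Delta(\epsilon_n)$. Also, $H(X|\hat U,\hat E=e)\le\ell j$ for each $e$. Applying Lemma \ref{conv} conditionally on $\hat E$, we obtain
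\begin{align*}
H(\hat U)&\le H(\hat E)+I(\hat U;Y|\hat E)+H(\Sigma)+H(\hat U|Y,\Sigma)\\
&\le\log(q_{\rm e}^2q_{\rm d})+\ell m\big[\Phi(\Rw,j/m)+\delta\big]
+\frac{I(\hat U;Z|\hat E)}{\theta}+K\Delta(\epsilon_n).
\end{align*}
For fixed $K$, the Ziv--Lempel inequality \cite{ZL}, in the form given in \cite[eq.\ (18)]{M13}, states that
$\rlz(u^n)\le[H(\hat U)+1]/K+o(1)$.
Restricting $n$ to multiples of $K$ does not change the limit superior of $\rlz(u^n)$. Let $n\to\infty$, and then let $\ell\to\infty$. $\Box$

\subsection{Proof of Theorem \ref{noise}}

Achievability follows from $\calF_G(s,\Rw)\subseteq\calF(\beta s,\Rw)$.

For the converse, take $S$ from Lemma \ref{conv} and name its letters $1,\ldots,r$. The rows of $G^d$ are linearly independent, so for each $z<r$ there is a real vector $f_z$ with $G^df_z=S(z|\cdot)$. Put $f_r=1-\sum_{z<r}f_z$. Then $G^df_r=S(r|\cdot)$ as well. For sufficiently small $\tau>0$,
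\[
S'(z|\cdot)=\frac{1-\tau}{r}+\tau f_z(\cdot)
\]
is a channel from the outputs of $G^d$ to $[r]$. The cascade of $G^d$ and $S'$ defines a member of $\calF_G(s,\Rw)$ for some $s$. Its matrix is $ST$, where
\[
T(z'|z)=\tau1\{z'=z\}+\frac{1-\tau}{r}.
\]
The matrix $T$ is invertible, and so are its Kronecker powers. Hence a code that is perfectly secret against $ST$ is perfectly secret against $S$. Theorem \ref{main}(b) now gives the capacity.

For the last assertion, it suffices to show that a finite-state encoder that is weakly secure against $ST$ is weakly secure against $S$. Group the source chunks into segments of $d$ chunks. For a fixed source sequence, the records of different segments under $S$ are independent. The distribution of each is determined by the segment and the encoder state, so it belongs to a fixed finite set $\mathcal{P}$. Let $\mathcal{C}_t\subseteq\mathcal{P}^t$ be the set of sequences of distributions that arise from all source sequences of $t$ segments. The leakage to $S$ is at most $\log|\mathcal{C}_t|$.

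Suppose that $|\mathcal{C}_t|\ge2^{c_1t}$ for some $c_1>0$ and infinitely many $t$. Since $T$ is invertible, distinct members of $\mathcal{P}$ remain distinct when $S$ is replaced by $ST$. Their pairwise Bhattacharyya coefficients are then at most $2^{-c_2}$, for some $c_2>0$. Choose $c_3>0$ so small that Hamming balls of radius $c_3t$ in $\mathcal{P}^t$ have at most $2^{c_1t/2}$ elements, and choose $0<c_4<\min\{c_1/2,\,c_2c_3\}$. Greedy selection gives $\lceil2^{c_4t}\rceil$ members of $\mathcal{C}_t$ at pairwise distance at least $c_3t$. Take one source sequence for each of them, with equal probabilities. By the union--Bhattacharyya bound, this sequence can be identified from the record of $ST$ with error probability at most $2^{(c_4-c_2c_3)t}\to0$. The leakage to $ST$ is then at least $(c_4-o(1))t$, contrary to weak security. Hence $\log|\mathcal{C}_t|=o(t)$, as required. $\Box$

\subsection{Proof of Theorem \ref{quantum}}

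In the basis of matrix units, the linear maps $\mathcal{N}_x$ are described by complex numbers indexed by $(\sigma,x,z,\sigma')$, where $\sigma,\sigma'\in[q]^2$, $x\in\calX^d$ and $z\in[p]^2$. Add a buffer for the current chunk, as for a chunk wiretapper, and give the buffering transitions weight 1. The result is a diagram with complex weights. Its recording rate is $(\log p^2)/d\le2\Rq$, and its size is bounded in terms of $s$ and $\beta$. Every entry of the density matrix of the record is a fixed linear combination of entries of the matrices $\bar A(z|a)$. Since (\ref{identity}) holds for arbitrary complex weights, the codes of Theorem \ref{main}(a) with $\Rw=2\Rq$ are perfectly secret against all these wiretappers.

Conversely, let $0<R'<2\Rq$ and $\delta>0$. Apply Lemma \ref{conv} with $R'$ in place of $\Rw$, taking $d$ so large that $p=\lfloor2^{d\Rq}\rfloor$ satisfies $p^2\ge2^{dR'}$. The density matrices on $\mathbb{C}^p$ span a real vector space of dimension $p^2$. We may therefore assign linearly independent density matrices $\varrho_z$ to the letters $z$ of $S$. Consider the quantum wiretapper that applies $S$ to each chunk and records $\varrho_z$. For the message $a$, the state of its record after $t$ chunks is
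\[
\sum_{z_1,\ldots,z_t}\Pr\{z_1,\ldots,z_t|a\}\ \varrho_{z_1}\otimes\cdots\otimes\varrho_{z_t}.
\]
These tensor products are linearly independent. So perfect secrecy against this wiretapper implies perfect secrecy against $S$, and Theorem \ref{main}(b) bounds every achievable rate by $\Phi(R',\Rb)+\delta$. Let $\delta\to0$ and $R'\to2\Rq$. $\Box$

\begin{thebibliography}{99}
\bibitem{BTV} M.~Bellare, S.~Tessaro and A.~Vardy, ``A cryptographic treatment of the wiretap channel,'' arXiv:1201.2205, 2012.
\bibitem{BK} M.~R.~Bloch and J.~Kliewer, ``On secure communication with constrained randomization,'' arXiv:1202.5529, 2012.
\bibitem{BKR} A.~Broadbent, U.~Kapshikar and D.~Rochette, ``Keyless secrecy against bounded adversaries,'' arXiv:2609.12251, 2026.
\bibitem{CMM} F.~P.~Calmon, A.~Makhdoumi and M.~M\'edard, ``Fundamental limits of perfect privacy,'' {\em Proc.\ IEEE ISIT}, 2015.
\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, ``Broadcast channels with confidential messages,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, 1978.
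\bibitem{Cuff} P.~Cuff, ``Distributed channel synthesis,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.
\bibitem{Devetak} I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~51, 2005.
\bibitem{Gallager} R.~G.~Gallager, {\em Information Theory and Reliable Communication}, Wiley, 1968.
\bibitem{HMW} E.~H\"anggi, I.~M\'endez Veiga and L.~Wang, ``Security for adversarial wiretap channels,'' arXiv:2404.01760, 2024.
\bibitem{KLV} E.~Knill, R.~Laflamme and L.~Viola, ``Theory of quantum error correction for general noise,'' {\em Phys.\ Rev.\ Lett.}, vol.~84, 2000.
\bibitem{KM} J.~K\"orner and K.~Marton, ``Comparison of two noisy channels,'' in {\em Topics in Information Theory}, North-Holland, 1977.
\bibitem{LT} M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.
\bibitem{LKPS} Y.~Liang, G.~Kramer, H.~V.~Poor and S.~Shamai, ``Compound wiretap channels,'' {\em EURASIP J.\ Wireless Commun.\ Netw.}, 2009.
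\bibitem{Maurer} U.~M.~Maurer, ``Conditionally-perfect secrecy and a provably-secure randomized cipher,'' {\em J.\ Cryptology}, vol.~5, 1992.
\bibitem{M13} N.~Merhav, ``Perfectly secure encryption of individual sequences,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~59, 2013.
\bibitem{M21} N.~Merhav, ``Encoding individual source sequences for the wiretap channel,'' arXiv:2112.08099, 2021.
\bibitem{M24} N.~Merhav, ``Refinements and extensions of Ziv's model of perfect secrecy for individual sequences,'' arXiv:2405.05752, 2024.
\bibitem{OW} L.~H.~Ozarow and A.~D.~Wyner, ``Wire-tap channel II,'' {\em AT\&T Bell Lab.\ Tech.\ J.}, vol.~63, 1984.
\bibitem{RG} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' {\em IEEE J.\ Sel.\ Areas Inform.\ Theory}, vol.~2, 2021.
\bibitem{Shannon} C.~E.~Shannon, ``Communication theory of secrecy systems,'' {\em Bell Syst.\ Tech.\ J.}, vol.~28, 1949.
\bibitem{SK} D.~Silva and F.~R.~Kschischang, ``Universal secure network coding via rank-metric codes,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~57, 2011.
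\bibitem{Talagrand} M.~Talagrand, ``Embedding subspaces of $L_1$ into $\ell_1^N$,'' {\em Proc.\ Amer.\ Math.\ Soc.}, vol.~108, 1990.
\bibitem{Tverberg} H.~Tverberg, ``A generalization of Radon's theorem,'' {\em J.\ London Math.\ Soc.}, vol.~41, 1966.
\bibitem{WO} S.~Watanabe and Y.~Oohama, ``The optimal use of rate-limited randomness in broadcast channels with confidential messages,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~61, 2015.
\bibitem{Wright} E.~M.~Wright, ``On Tarry's problem (I),'' {\em Quart.\ J.\ Math.}, vol.~6, 1935.
\bibitem{Wyner} A.~D.~Wyner, ``The wire-tap channel,'' {\em Bell Syst.\ Tech.\ J.}, vol.~54, 1975.
\bibitem{ZL} J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate coding,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, 1978.
\end{thebibliography}

\end{document}
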